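# Necessary and Sufficient Conditions for the Strong Law of Large Numbers for *k*-Means of Banach Valued Random Variables

Claude

*Autonomous unpublished manuscript*

**Summary.** Let Φ be a nondecreasing, left-continuous loss, and let X be a random variable in a uniformly convex Banach space, with finite optimal mean loss and a unique k-mean. We give a necessary and sufficient condition on X for all almost optimal empirical k-sets to converge a.s. in norm. This convergence holds for every such space, every k and every such X if and only if Φ is eventually strictly increasing or eventually constant. In each separable uniformly convex space we characterize the families of intervals of constancy of Φ which guarantee it. In $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, we find all the losses for which it holds.

## 1. Introduction

A signal with a continuum of values must often be recorded by means of only k code points, and these points have to be learned from a sample. One would like the learned points to approach those which would be chosen if the distribution were known.

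In precise terms, let P be the distribution of a random variable in a Banach space B, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Put

$$W(H,P)=\int\Phi(d(x,H))\,dP(x),\qquad V_k(P)=\inf_{1\le \#H\le k}W(H,P).$$

A set attaining the infimum is a *k-mean* of P. A set minimizing instead the essential supremum of $d(x,H)$ is a *best k-net*. The Strong Law of Large Numbers (SLLN) asserts that the k-means of the empirical distributions converge a.s. to that of P.

Such laws go back to Pollard [13] in $\mathbb R^n$ and to Sverdrup-Thygeson [15] in compact metric spaces. For uniformly convex B, continuous Φ and a unique k-mean, Cuesta and Matrán [2, Theorem 10] proved weak convergence. They obtained norm convergence in three cases: $B=\mathbb R^n$, Φ strictly increasing, and Φ convex [2, Corollary 11].

Weak convergence was later studied in wider classes of spaces, and without uniqueness, by Pärna [12] and by Thorpe, Theil, Johansen and Cade [16]. Lember [11] treated minimizing sequences and passed to strong convergence through the Kadec–Klee property. Jaffe [7, 8] developed this approach for power losses in metric spaces. The passage to strong convergence rests on recovering a distance from its loss, which is impossible on an interval where Φ is constant.

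Here we determine when norm convergence holds. We assume that Φ is left-continuous, that $V_k(P)<\infty$ and, in the following list, that the k-mean is unique. Our SLLN includes empirical sets which are only asymptotically optimal.

- For a given P in a reflexive Kadec–Klee space, the SLLN holds if and only if certain intersections of balls centered at the observations have diameters tending to zero (Theorem 7).
- The SLLN holds for all k and P in all uniformly convex spaces if and only if **Φ is eventually strictly increasing or eventually constant** (Theorem 9). Besides the strictly increasing and the convex losses, this class contains every truncated loss.
- In a given separable uniformly convex space, the SLLN holds for all losses with prescribed bounded intervals of constancy if and only if the corresponding balls have a Cantor intersection property (Theorem 10).
- In $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, it holds for a given Φ if and only if the endpoints $a<b$ of these intervals satisfy $b^q-a^q\to0$ as $b\to\infty$. Here $q=p$ and $q=\max(p,2)$, respectively (Theorem 11). A final example shows that in other uniformly convex spaces two losses with the same intervals can behave differently.
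- A separable reflexive space has the SLLN for every loss if and only if it is finite dimensional (Theorem 12).

The counterexamples in Theorems 9, 11 and 12 concern exact empirical minimizers. For compactly supported distributions which really need k points, we also obtain a law without uniqueness, valid for every loss in every reflexive Kadec–Klee space (Theorem 13).

We know of no earlier publication of these characterizations. We did not have the texts of [11, 12] at hand, and claim no priority for special cases of our sufficient conditions which they may contain. The use of Skorohod's theorem, the cells $\Sigma_i$ below and the reduction of nets to k-means come from [2]. The counterexamples use a different method, based mainly on random sums of functionals.

## 2. Notation and Preliminary Results

Throughout, $B\neq\{0\}$ is a real reflexive Banach space, $B^*$ is its dual and $D(x,t)$ is the closed ball with center x and radius t. Each probability P is concentrated on a separable support $S(P)$, and $V_k(P)<\infty$ is always assumed. A *k-set* is a nonempty set with at most k points, and k-sets converge *in norm* if they converge in Hausdorff distance. The point of a 1-mean is called a *mean*.

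A *loss* is a nondecreasing, left-continuous $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. With $\Phi(\infty)=\sup\Phi$, it is lower semicontinuous on $[0,\infty]$. We put $d(x,\emptyset)=\infty$.

A *flat* is a bounded level set of Φ with more than one point. It has the form $[a,b]$ or $(a,b]$. If $\Phi(r)<\Phi(\infty)$, we denote by $r^*$ the largest point of the level set of r. Thus

$$\Phi(t)\le\Phi(r)\iff t\le r^*.$$

The union of the flats is bounded exactly when Φ is eventually strictly increasing or eventually constant, where "eventually" means on some half-line.

A sequence $u=(u_n)$ in B is *escaping* if it is weakly null and $\inf\|u_n\|>0$. We put

$$\tau_u(x)=\limsup_n\|x-u_n\|,\qquad \Delta_u(r)=\inf_{\|x\|\le r}\big(\tau_u(x)-\|x\|\big).$$

The functions $\tau_u$ are essentially the types of Krivine and Maurey [9]. Always $\tau_u(x)\ge\|x\|$, and the Kadec–Klee property says that this inequality is always strict. By convexity,

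$$\|x\|<t\ \text{ and }\ \tau_u(x)\le t\quad\Longrightarrow\quad u_n/2\in D(x,t)\ \text{ for all large } n.\tag{1}$$

We say that B has *property (U)* if $\Delta_u(r)>0$ for every escaping u and every r. This weak form of Huff's nearly uniform convexity [6] implies the Kadec–Klee property. We also write

$$E_u=\{x:\ \|x\|\text{ belongs to a flat and }\tau_u(x)\le\|x\|^*\}.$$

Let $X_1,X_2,\dots$ be independent with distribution P, and let $P_n$ be their empirical distributions. A sequence of k-sets $H_n$ is *almost optimal* if $W(H_n,P_n)-V_k(P_n)\to0$. Every sequence of empirical k-means is almost optimal.

We say that Φ *obeys the SLLN in B* if, for every k and every P with a unique k-mean H, with probability one all almost optimal sequences converge to H in norm. We say that the SLLN *fails for exact means* if, for some P with a unique mean, with probability one some sequence of empirical means does not converge to it in norm.

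We shall use the following known results.

**Skorohod's Theorem** [14]. If $Q_n\to Q$ weakly on a Polish space, there are random variables $Y_n,Y$ with these distributions such that $Y_n\to Y$ a.s.

**Hoffmann-Jørgensen's Inequality** ([5], [10, Proposition 6.7]). If $T=\sum c_i\xi_i$ is a finite sum with independent symmetric signs $\xi_i$ and $|c_i|\le s$, then $\Pr(|T|>2t+s)\le4\Pr(|T|>t)^2$ for $t>0$.

**Dvoretzky's Theorem** [3]. For each M, every infinite dimensional Banach space contains $\gamma_1,\dots,\gamma_M$ such that $1\le\|\sum\alpha_i\gamma_i\|\le2$ whenever $\sum\alpha_i^2=1$.

Moreover, $P_n\to P$ weakly a.s. [17]. The norm of a separable reflexive space is Fréchet differentiable on a dense set [1]. The modulus of convexity of $L_p$, $1<p<\infty$, satisfies $\delta(s)\ge c_ps^{\max(p,2)}$ for some $c_p>0$ [4].

## 3. The SLLN in Norm for k-Means and Best k-Nets

Subsection A describes the limits of almost optimal sequences and then develops a method for building counterexamples. Subsection B contains the theorems.

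### A. Auxiliary Lemmata

**Lemma 1.** *Let B be uniformly convex with modulus δ, and let u be escaping with $\|u_n\|\ge\varepsilon>0$. If $\tau_u(x)\le t$, then $t\ge\varepsilon/2$ and*
$$t-\|x\|\ge t\,\delta\big(\varepsilon/(2t)\big).$$
*In particular B has property (U).*

*Proof.* First, $\varepsilon\le\tau_u(x)+\|x\|\le2t$. Let $t<t'\le2t$. For large n, the points x and $x-u_n$ lie in $D(0,t')$ and are at least ε apart. Hence $\|x-u_n/2\|\le t'(1-\delta(\varepsilon/(2t)))$. Use the weak lower semicontinuity of the norm and let $t'\downarrow t$. For (U), take $t=\tau_u(x)$, which is bounded on bounded sets. ∎

The next proposition is a version of the argument of [2, Proposition 2].

**Proposition 2.** *Let $Q_n\to P$ weakly on a closed separable set $S\subset B$, and let $H_n=\{h_1^n,\dots,h_k^n\}$. Every subsequence has a further subsequence along which, for some $J\subset\{1,\dots,k\}$:*

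a) *$\|h_i^n\|\to\infty$ for $i\notin J$;*

b) *for $i\in J$, $h_i^n\to h_i$ weakly and $\tau_i(x)=\lim\|x-h_i^n\|$ exists on S;*

c) *$\liminf W(H_n,Q_n)\ge\int\Phi(\min_{i\in J}\tau_i)\,dP\ge W(\{h_i:i\in J\},P)$, where $\min\emptyset=\infty$.*

*Proof.* Reflexivity gives a) and the weak limits. For $i\in J$ the functions $\|\cdot-h_i^n\|$ are 1-Lipschitz and pointwise bounded, so a diagonal argument gives $\tau_i$, and $\tau_i(x)\ge\|x-h_i\|$. For the variables of Skorohod's Theorem, $d(Y_n,H_n)\to\min_{i\in J}\tau_i(Y)$ a.s. Now c) follows from Fatou's Lemma and the lower semicontinuity of Φ. ∎

Taking $Q_n=P$ shows that k-means exist. Fix one, H. The real SLLN gives $W(H,P_n)\to V_k(P)$ a.s., and then c) gives $V_k(P_n)\to V_k(P)$ a.s. Let $\Omega^*$ be an event of probability one on which these limits hold, $P_n\to P$ weakly, and all $X_l$ lie in $S(P)$.

Call P *nondegenerate* if $W(G,P)>V_k(P)$ for every G with fewer than k points, the empty set included. Uniqueness of the k-mean implies nondegeneracy, since otherwise $G\cup\{g\}$ would be a k-mean for every g.

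For a k-mean $H=\{h_1,\dots,h_k\}$ of a nondegenerate P, put

$$\Sigma_i=\{x:\Phi(\|x-h_i\|)<\Phi(d(x,H\setminus\{h_i\}))\},\qquad \rho_i(x)=\|x-h_i\|^*\quad(x\in\Sigma_i).$$

Let $H[i,g]$ be the set obtained by replacing $h_i$ with g. This replacement does not increase the loss at any point outside $\Sigma_i$. Consequently, for every probability Q,

$$\|x-g\|\le\rho_i(x)\ \text{ for } Q\text{-a.e. }x\in\Sigma_i\quad\Longrightarrow\quad W(H[i,g],Q)\le W(H,Q).\tag{2}$$

If $Q=P$ and H is unique, the hypothesis of (2) therefore forces $g=h_i$.

**Corollary 3.** *Let P be nondegenerate and, on $\Omega^*$, let $H_n$ be almost optimal. Then in Proposition 2, with $Q_n=P_n$ and $S=S(P)$, we have $J=\{1,\dots,k\}$, the set $H=\{h_1,\dots,h_k\}$ is a k-mean, $\int\Phi(\min_i\tau_i)\,dP=V_k(P)$, and*
$$\tau_i(x)\le\rho_i(x)\quad\text{for P-a.e. }x\in\Sigma_i.$$

*Proof.* The first member of c) equals $V_k(P)$. So J is the whole index set, H is a k-mean and both inequalities are equalities. Hence $\min_j\Phi(\tau_j(x))=\Phi(d(x,H))$ a.e. If $x\in\Sigma_i\cap S$ and $j\ne i$, then $\Phi(\tau_j(x))\ge\Phi(\|x-h_j\|)>\Phi(\|x-h_i\|)$. Thus $\Phi(\tau_i(x))=\Phi(\|x-h_i\|)$ a.e. on $\Sigma_i$. ∎

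For the rest of this subsection $k=1$. Put $e(x,h)=\Phi(\|x-h\|)-\Phi(\|x\|)$. A *block of radius r* is a probability ν with finite support in the sphere $\{\|x\|=r\}$, where r belongs to a flat. It is *R-stable* if

$$\int e^+(x,h)\,d\nu(x)\ge4\int e^-(x,h)\,d\nu(x)\quad\text{whenever }\|h\|\le R.$$

**Lemma 4.** *Let $\nu_1,\nu_2,\dots$ be R-stable blocks with supports $A_j$ and distinct radii $r_j$, where $R=2r_1^*+1$. Put*
$$K_m=\bigcap_{j\le m}\ \bigcap_{x\in A_j}D(x,r_j^*),\qquad 1\le m\le\infty.$$
*There is a mixture P of the $\nu_j$, with $V_1(P)<\infty$, whose set of means is $K_\infty$ and which has the following property. With probability one there are $n_m\to\infty$ such that, for all large m, the set of means of $P_{n_m}$ is $K_m$ and $X_{n_m+1}\in A_{m+1}$.*

*Proof.* Let $\gamma=\Phi(r_1^*+1)-\Phi(r_1)>0$. We shall take P proportional to $\sum w_j\nu_j$, with $w_1=1$, $w_j>0$ and $\sum_{j\ge2}w_j\Phi(r_j)\le\gamma/4$.

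Call a measure *m-balanced* if it is proportional to a measure Q, concentrated on $\bigcup_{j\le m}A_j$, with

$$\tfrac12w_j\nu_j\{x\}\le Q\{x\}\le\tfrac32w_j\nu_j\{x\}\qquad(x\in A_j,\ j\le m).$$

For such a Q and $\|h\|\le R$, stability gives

$$\int e(x,h)\,dQ\ge\tfrac18\sum_{j\le m}w_j\int e^+(x,h)\,d\nu_j.$$

For $\|h\|>R$ we have $e\ge\gamma$ on $A_1$, so $\int e\,dQ\ge\gamma/2-3\gamma/8>0$. Thus $\int e\,dQ$ is always nonnegative, and it is positive for $h\notin K_m$. For $h\in K_m$ the integrand is nonpositive. Therefore the set of means of an m-balanced probability is $K_m$. This applies to P with $m=\infty$.

Now suppose that $w_1,\dots,w_m$ have been chosen, and let $P^{(m)}$ be the probability proportional to $\sum_{j\le m}w_j\nu_j$. Its support is finite. So there is $N_m\ge m$ such that, for each $n\ge N_m$, the empirical distribution of n independent observations from $P^{(m)}$ is m-balanced with probability at least $1-2^{-m}$. Choose $w_{m+1}>0$ with

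$$w_{m+1}\le2^{-m}\min(w_m,1/N_m),\qquad w_{m+1}\Phi(r_{m+1})\le2^{-m}\gamma/4.$$

Then $\sum_{j>m}w_j\le2w_{m+1}$.

Let $n_m$ be the number of observations which precede the first one outside $A_1\cup\dots\cup A_m$. We have

$$\Pr(n_m<N_m)\le2N_mw_{m+1}\le2^{1-m},\qquad \Pr(X_{n_m+1}\notin A_{m+1})\le\frac{2w_{m+2}}{w_{m+1}}\le2^{-m}.$$

Given $n_m=n$, the first n observations are independent with distribution $P^{(m)}$. The Borel–Cantelli Lemma completes the proof. ∎

Moving the center away from 0 may save much more at some points than it costs at others, because Φ is arbitrary. The next lemma makes the savings much rarer than the costs.

**Lemma 5.** *Let $a<b$ be the endpoints of a flat, $0<\eta\le(b-a)/24$ and $r=b-\eta$. Let $Z\subset\{\|x\|=r\}$ and $\varphi\in B^*$. Suppose that for every $\sigma>0$ there are finitely many $g_i\in B^*$ such that:*

a) *$\sum g_i(h)^2\le\sigma^2\|h\|^2$ for all h;*

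b) *each $f=s\varphi+\sum\xi_ig_i$, with $|s|\le1$ and $\xi_i=\pm1$, satisfies $\frac12\le\|f\|\le\frac52$, and $f(x)=r\|f\|$ for some $x\in Z$.*

*Then for every R there is an R-stable block, with support $A\subset Z$, such that $|\varphi(h)|\le3\eta$ for all $h\in\bigcap_{x\in A}D(x,b)$.*

*Proof.* Add N copies of $\varphi/N$ to the family $(g_i)$, with N so large that a) holds for the enlarged family with $2\sigma^2$ in place of $\sigma^2$. Let $f=\sum\xi_ig_i$, summed over the enlarged family with independent symmetric signs. To each choice of signs assign a point $x\in Z$ as in b), and let ν be the distribution of x. Then

$$\|x-h\|\ge r-f(h)/\|f\|.\tag{3}$$

For a suitable choice of signs, $-f(h)\ge|\varphi(h)|$. If the corresponding x satisfies $\|x-h\|\le b$, then (3) gives $|\varphi(h)|\le5\eta/2$.

It remains to prove stability for small σ. Let $\|h\|\le R$, $T=f(h)$ and $\pi=\Pr(|T|>5\eta)$. By Chebyshev's inequality, $\pi\le2\sigma^2R^2/(25\eta^2)$.

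If $T<-5\eta$, then (3) gives $\|x-h\|>b+\eta$. Hence

$$\int e^+d\nu\ge\gamma\pi/2,\qquad\text{where }\gamma=\Phi(b+\eta)-\Phi(b)>0.$$

If $e(x,h)<0$, then $\|x-h\|\le a$, and (3) gives $T\ge(r-a)/2>11\eta$. When $\sqrt2\,\sigma R\le\eta$, all $|g_i(h)|$ are at most η. Hoffmann-Jørgensen's Inequality and symmetry then give

$$\int e^-d\nu\le\Phi(b)\Pr(T>11\eta)\le2\Phi(b)\pi^2.$$

Thus ν is R-stable as soon as $16\Phi(b)\pi\le\gamma$ for all $\|h\|\le R$. This holds for small σ. ∎

**Proposition 6.** *Let u be escaping, let $a_j<b_j$ be the endpoints of distinct flats, and let $0<\eta_j\le(b_j-a_j)/24$. Suppose that for every j the hypothesis of Lemma 5 holds for a functional $\varphi_j$ and the set*
$$Z_j=\{x:\|x\|=b_j-\eta_j,\ \tau_u(x)<b_j\}.$$
*Suppose also that every $h\ne0$ satisfies $|\varphi_j(h)|>3\eta_j$ for some j. Then the SLLN fails for exact means.*

*Proof.* Apply Lemma 4 to the blocks given by Lemma 5 with $R=2b_1+1$. Then $K_\infty=\{0\}$, so 0 is the unique mean. Each $K_m$ with $m<\infty$ contains $u_n$ for large n. Hence, for all large m, $P_{n_m}$ has a mean of norm at least $\inf\|u_n\|$. ∎

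Only upper bounds were imposed on the successive weights in Lemma 4. So these counterexamples can be made to integrate any prescribed finite function of $\|x\|$.

### B. SLLN Theorems

We begin with a fixed distribution.

**Theorem 7.** *Let B have the Kadec–Klee property and let P have a unique k-mean $H=\{h_1,\dots,h_k\}$. The following are equivalent:*

a) *With probability one, every almost optimal sequence converges to H in norm.*

b) *With probability one, for each i, the diameter of*
$$K_n^i=\bigcap\{D(X_l,\rho_i(X_l)):\ l\le n,\ X_l\in\Sigma_i\}$$
*tends to zero.*

c) *There are no index i and escaping u such that $x-h_i\in E_u$ for P-a.e. $x\in\Sigma_i$.*

*If these conditions fail, then with probability one some almost optimal sequence stays at a positive distance from H.*

*Proof.* Assume c), and take a subsequence as in Corollary 3. Its weak limit is H. If some $h_i^n$ does not converge in norm, a further subsequence of $h_i^n-h_i$ is an escaping sequence u. For a.e. $x\in\Sigma_i$,

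$$\|x-h_i\|<\tau_u(x-h_i)\le\|x-h_i\|^*,$$

so $x-h_i\in E_u$, contrary to c). Thus every subsequence has a further one converging to H in norm, and a) follows.

The sets $K_n^i$ decrease and contain $h_i$. If their diameters do not tend to zero, choose $g_n\in K_n^i$ with $\inf\|g_n-h_i\|>0$. By (2), $W(H[i,g_n],P_n)\le W(H,P_n)$. On $\Omega^*$ the sets $H[i,g_n]$ are therefore almost optimal, and they stay away from H. Hence a) implies b).

Finally, suppose that c) fails for i and u. With probability one, $X_l-h_i\in E_u$ whenever $X_l\in\Sigma_i$. By the Kadec–Klee property and (1), each $K_n^i$ contains $h_i+u_m/2$ for large m. So with probability one the diameters do not tend to zero. This proves that b) implies c) and, with the preceding paragraph, the last assertion. ∎

**Theorem 8.** *Let B have property (U) and let P have a unique k-mean H. Suppose that $S(P)$ is bounded, or that $E_u$ is bounded for every escaping u. Then, with probability one, every almost optimal sequence converges to H in norm.*

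*Proof.* Suppose that c) of Theorem 7 fails for i and u. Under either hypothesis there is r such that $\|x-h_i\|\le r$ a.e. on $\Sigma_i$. Then

$$\rho_i(x)\ge\tau_u(x-h_i)\ge\|x-h_i\|+\Delta_u(r)\quad\text{a.e. on }\Sigma_i.$$

By (2), $H[i,g]$ is a k-mean whenever $\|g-h_i\|\le\Delta_u(r)$. This contradicts uniqueness. ∎

**Theorem 9** (Strong Law of Large Numbers for k-means). *A loss Φ obeys the SLLN in every uniformly convex space if and only if it is eventually strictly increasing or eventually constant. Such a loss obeys the SLLN in every reflexive space with property (U). For any other loss, the SLLN fails for exact means in $\ell_2$ with a suitable equivalent uniformly convex norm.*

*Proof.* If the union of the flats is bounded, so is every $E_u$, and Theorem 8 and Lemma 1 apply.

Otherwise, choose flats with endpoints $a_j<b_j$ such that the numbers $t_j=j/b_j$ satisfy $t_1\le1/4$ and $t_{j+1}\le t_j/28$. Choose $\Lambda_j$ strictly decreasing to 0, with $\Lambda_j\le\min(1,b_j(b_j-a_j)/24)$. Put

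$$\lambda_j=\Lambda_j-\Lambda_{j+1},\qquad\eta_j=\Lambda_j/b_j,\qquad r_j=b_j-\eta_j>b_j/2.$$

Write $|\cdot|$ for the norm of $\ell_2$ and $(e_n)$ for its basis. On $B=\ell_2\times\ell_2$ define the equivalent norm

$$\|(x,y)\|^2=|x|^2+\sum_j\lambda_j\max\big(|y|,\,t_j|x|/4\big)^2.$$

Each term on the right is convex. So for $z=(x,y)$ and $z'=(x',y')$ in the unit ball, and every j, the parallelogram law gives

$$1-\Big\|\frac{z+z'}2\Big\|^2\ge\max\Big(\frac{|x-x'|^2}4,\ \lambda_j\Big(\frac{|y-y'|^2}4-\frac{t_j^2}{16}\Big)\Big).$$

Since $t_j\to0$, the norm is uniformly convex.

Let $\Theta_j=1+\sum_{l<j}\lambda_lt_l^2/16\in[1,2]$. Then

$$\|(x,y)\|^2\ge\Theta_j|x|^2+\Lambda_j|y|^2,\quad\text{with equality if }\ t_j|x|/4\le|y|\le7t_j|x|.\tag{4}$$

We apply Proposition 6 with $u_n=(0,e_n)$. Fix j and define

$$f_{\alpha,\beta}(x,y)=\sqrt{\Theta_j}\,\langle\alpha,x\rangle+\Lambda_jt_j\langle\beta,y\rangle.$$

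Suppose that $|\alpha|,|\beta|\in[\frac12,\frac32]$. In the inner product associated with the right side of (4), this functional is represented by $(\alpha/\sqrt{\Theta_j},\,t_j\beta)$. Let $z=(x,y)$ be the positive multiple of this vector with $\|z\|=r_j$. Then $t_j|x|/3\le|y|\le5t_j|x|$, so equality holds in (4) at z. It follows that

$$\|f_{\alpha,\beta}\|=(|\alpha|^2+\Lambda_jt_j^2|\beta|^2)^{1/2}\in[\tfrac12,\tfrac52],\qquad f_{\alpha,\beta}(z)=r_j\|f_{\alpha,\beta}\|.$$

Also $r_j^2\le(2+25t_j^2)|x|^2\le4|x|^2$, whence $t_j|x|\ge1/4$. Therefore

$$|y-e_n|^2\to|y|^2+1\le41t_j^2|x|^2,$$

and equality holds in (4) at $z-u_n$ for large n. Thus

$$\tau_u(z)=(r_j^2+\Lambda_j)^{1/2}\le r_j+\frac{\Lambda_j}{2r_j}<b_j,$$

that is, $z\in Z_j$.

Take $\varphi_j=f_{\alpha_j,\beta_j}$, where $(\alpha_j,\beta_j)$ runs through the pairs $(e_l/2,0)$ and $(0,e_l/2)$, each infinitely often. As the $g_i$ take the $2M$ functionals $M^{-1/2}f_{e_i,0}$ and $M^{-1/2}f_{0,e_i}$, $i\le M$. By (4), $\sum g_i(h)^2\le\|h\|^2/M$, and we have just checked b) of Lemma 5.

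Finally, $\eta_j\to0$ and $\Lambda_jt_j=j\eta_j$. So $\sup_j|\varphi_j(h)|/\eta_j=\infty$ for every $h\ne0$, and Proposition 6 applies. ∎

We now fix the space.

**Theorem 10.** *Let B be separable with property (U), for instance separable and uniformly convex, and let Φ be a loss. The following are equivalent:*

a) *Every loss with the same flats as Φ obeys the SLLN in B.*

b) *Whenever the norms of $x_1,x_2,\dots$ belong to flats and $\bigcap_lD(x_l,\|x_l\|^*)=\{0\}$, the diameter of $\bigcap_{l\le m}D(x_l,\|x_l\|^*)$ tends to zero.*

*If Φ is continuous, a) may be restricted to continuous losses.*

*Proof.* Suppose that a) fails. Theorem 7 provides P, i and u such that $x-h_i\in E_u$ a.e. on $\Sigma_i$. By (2) and uniqueness, the balls $D(y,\|y\|^*)$, $y\in E_u$, have intersection $\{0\}$. By the Lindelöf property, countably many of them already have this intersection. By (1), every finite intersection contains 0 and some $u_n/2$. So b) fails.

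Conversely, let $(x_l)$ violate b). Choose $u_m$ in the intersection of the first m balls, with $\inf\|u_m\|>0$. This sequence is bounded, and its weak cluster points lie in all the balls. Hence it is escaping, and all $x_l$ belong to $E_u$.

The balls with $\|x_l\|\le r$ contain $D(0,\Delta_u(r))$. Therefore, for every r, the balls with $\|x_l\|>r$ have intersection $\{0\}$: a small positive multiple of any common point of these belongs to all the balls.

Cover $B\setminus\{0\}$ by closed balls $C_1,C_2,\dots$ which do not contain 0. By weak compactness there are finite sets $F_m\subset\{x_l:\|x_l\|>m\}$ and numbers $\varepsilon_m>0$ such that every $h\in C_m$ satisfies $\|x-h\|>\|x\|^*+\varepsilon_m$ for some $x\in F_m$.

A bounded set meets only finitely many $F_m$. So the values of $\|x\|^*$ on $\bigcup F_m$ form a sequence $b_1<b_2<\dots$ tending to infinity, and each $b_j$ is taken on a finite set $A_j$. For the same reason there are $\delta_j>0$ such that

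$$\text{every }h\ne0\text{ satisfies }\|x-h\|>b_j+\delta_j\text{ for some }j\text{ and some }x\in A_j.\tag{5}$$

For positive $c_j$, put

$$\Psi=\Phi+\sum_jc_j\,(\Phi-\Phi(b_j))^+.$$

The sum is locally finite. Thus Ψ is a loss with the same flats as Φ, and it is continuous if Φ is. The value $\Psi(b_j)$ depends only on $c_1,\dots,c_{j-1}$. We can therefore choose successively $w_j>0$ and then $c_j$ so that

$$w_j\,\#A_j\,(1+\Psi(b_j))\le2^{-j},\qquad w_jc_j\big(\Phi(b_j+\delta_j)-\Phi(b_j)\big)\ge2.$$

Give mass $w_j$ to each point of $A_j$. The integral of $\Psi(\|x-h\|)$ is at most 1 for $h=0$, and by (5) it is at least 2 for $h\neq0$. After normalization we have a probability, concentrated on $E_u$, whose unique mean for Ψ is 0. By Theorem 7, Ψ does not obey the SLLN. ∎

In the classical spaces the answer is explicit, and it applies to each loss separately.

**Theorem 11.** *Let $1<p<\infty$. Let either $B=\ell_p$ and $q=p$, or $B=L_p[0,1]$ and $q=\max(p,2)$. A loss obeys the SLLN in B if and only if, for every $\varepsilon>0$, the flats whose endpoints satisfy $b^q-a^q\ge\varepsilon$ lie in a bounded set. Otherwise the SLLN fails for exact means.*

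*Proof.* Let u be escaping with $\|u_n\|\ge\varepsilon$, and let $x\in E_u$ have its norm in a flat with endpoints $a<b$. In $\ell_p$,

$$b^p\ge\tau_u(x)^p=\|x\|^p+\limsup\|u_n\|^p\ge a^p+\varepsilon^p.$$

In $L_p$, Lemma 1 with $t=b$ gives $b^q-a^q\ge b^{q-1}(b-a)\ge c_p(\varepsilon/2)^q$. So the condition makes every $E_u$ bounded, and Theorem 8 applies.

Conversely, take distinct flats with $1\le b_j\to\infty$ and $b_j^q-a_j^q\ge\varepsilon$. Put

$$\eta_j=\frac{\varepsilon}{24\,q\,b_j^{q-1}}\le\frac{b_j-a_j}{24},\qquad r_j=b_j-\eta_j\ge b_j/2.$$

Then $\eta_j\to0$. We verify the hypotheses of Proposition 6.

*Case $q=p$.* Let $u_n=ce_n$ in $\ell_p$, and $u_n=cn^{1/p}I_{[0,1/n]}$ in $L_p$. For $\|x\|=r_j$,

$$\tau_u(x)=(r_j^p+c^p)^{1/p}\le r_j+\frac{c^p}{p\,r_j^{p-1}}<b_j,$$

provided that $2^{p-1}c^p<\varepsilon/24$. So $Z_j$ is the whole sphere.

Let $(\varphi_j)$ be dense in the sphere of radius $1/2$ of $B^*$. Then $\limsup|\varphi_j(h)|=\|h\|/2$. Let $g_i=\gamma_i/\sqrt M$, with $\gamma_1,\dots,\gamma_M\in B^*$ given by Dvoretzky's Theorem. Then $\sum g_i(h)^2\le4\|h\|^2/M$ and $1\le\|\sum\xi_ig_i\|\le2$. Since every functional attains its norm, the hypothesis of Lemma 5 holds.

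*Case $B=L_p$, $p<2$.* Let $p'$ be the conjugate exponent and let $u_n$ be c times the n-th Rademacher function. Let $\varphi_j$ run through the functions $\frac12I_A$, with A a dyadic interval, each infinitely often. Then $\limsup|\varphi_j(h)|>0$ for $h\neq0$. As the $g_i$ take the indicators of the $M=2^N$ dyadic intervals of length $1/M$. By Hölder's inequality,

$$\sum g_i(h)^2\le\max_i|g_i(h)|\;\|h\|_1\le M^{-1/p'}\|h\|^2.$$

Each $f=s\varphi_j+\sum\xi_ig_i$ is a dyadic step function with $\frac12\le|f|\le\frac32$. The function

$$x=r_j\operatorname{sign}(f)\,(|f|/\|f\|)^{p'-1}$$

has norm $r_j$ and satisfies $f(x)=r_j\|f\|$. Also $|x|\ge2\kappa r_j$, where $\kappa=3^{1-p'}/2$. Let $c\le\kappa/2$, so that $|x|-c\ge\kappa r_j$. For large n, Taylor's formula gives

$$\|x-u_n\|^p=\int_0^1\frac{|x+c|^p+|x-c|^p}2\le r_j^p+c^2(\kappa r_j)^{p-2}.$$

Hence $\tau_u(x)\le r_j+2\kappa^{p-2}c^2/b_j$. If also $2\kappa^{p-2}c^2<\varepsilon/48$, this is less than $b_j$ for every j, and $x\in Z_j$. ∎

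The next theorem shows that the case $B=\mathbb R^n$ of [2, Corollary 11] has no extension among separable reflexive spaces, however the empirical means are selected.

**Theorem 12.** *Let B be separable and reflexive. Every loss obeys the SLLN in B if and only if $\dim B<\infty$. If $\dim B=\infty$, there are a continuous loss and a P with unique mean 0 such that, with probability one, for infinitely many n all the means of $P_n$ have norm at least 1.*

*Proof.* In finite dimensions there are no escaping sequences, and Theorem 7 applies.

Otherwise, take a weakly null sequence u of unit vectors. Let G be the set of unit vectors at which the norm is Fréchet differentiable. It is dense in the unit sphere. For $y\in G$ with derivative f we have $\|ry\pm u_n\|=r\pm f(u_n)+o(1)$ as $r\to\infty$, uniformly in n. So $\tau_u(\pm ry)-r\to0$.

Put $r_0=0$. We choose successively $y_j\in G$ and $r_j\ge r_{j-1}+3$ such that

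$$\tau_u(\pm r_jy_j)<b_j:=r_j+\frac1{4j}.$$

For odd j, the $y_j$ run through a dense sequence in G. For even j, take $y_j$ so close to a $u_n$ with large n that $\|{\pm r_ly_l}-y_j\|<b_l$ for all $l<j$.

Let Φ be continuous, constant on each $[r_j-\frac12,b_j]$ and strictly increasing elsewhere, with $\Phi(r_j+\frac12)\ge5\Phi(r_j)$. Let $\nu_j$ be uniform on $\{\pm r_jy_j\}$. If $\|x\|=r_j$ and $\|x-h\|<r_j-\frac12$, then $\|x+h\|>r_j+\frac12$. So $\nu_j$ is R-stable for every R, and Lemma 4 applies.

If $h\ne0$, there are arbitrarily large j with $\big\|y_j-h/\|h\|\big\|\le\frac12$. A norming functional of $y_j$ then gives $\|r_jy_j+h\|\ge r_j+\|h\|/2$, which exceeds $b_j$ for large j. Thus $K_\infty=\{0\}$.

Let m be large and odd, $n=n_m$ and $r=r_{m+1}$. Then $X_{n+1}=ry$ with $y=\pm y_{m+1}$, and $y\in K_m$ because $K_m$ is symmetric. So y minimizes the total loss of the first n observations, and its loss at $X_{n+1}$ is $\Phi(r-1)$. Since $r-1$ belongs to no flat, every h with $\|h\|<1$ has a strictly larger loss at $X_{n+1}$. Such an h is not a mean of $P_{n+1}$. ∎

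For compact supports, neither uniqueness nor any condition on the flats is needed.

**Theorem 13.** *Let B have the Kadec–Klee property, let Φ be any loss, and let P be nondegenerate with compact support. With probability one, for every almost optimal sequence $H_n$, the infimum of the Hausdorff distances from $H_n$ to the k-means of P tends to zero.*

*Proof.* It suffices to argue along a subsequence as in Corollary 3. We may assume that each $h_i^n-h_i$ either tends to 0 in norm or is escaping. Fix $\theta\in(0,1)$. Put $g_i^n=h_i$ in the first case and $g_i^n=\theta h_i+(1-\theta)h_i^n$ in the second.

In the first case $\|x-g_i^n\|=\tau_i(x)$. In the second, $\tau_i(x)-\|x-h_i\|$ has a positive minimum on the compact set $S(P)$, and $\|x-h_i^n\|\to\tau_i(x)$ uniformly there. By convexity, $\|x-g_i^n\|\le\tau_i(x)$ on $S(P)$ for large n.

Hence $\{g_1^n,\dots,g_k^n\}$ is a k-mean for large n. Its distance from $H_n$ is at most $\theta\sup_{i,n}\|h_i^n-h_i\|+o(1)$, and θ is arbitrary. ∎

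Bounded support is not enough here. In $\ell_2$, let P have support $\{e_1,e_2,\dots\}$ and let $\Phi(t)=(t-\sqrt2)^+$. If $e_N$ has not been observed, then $-e_N$ is an empirical mean, and its distance from every mean of P is at least $2-\sqrt2$.

**Corollary 14** (Strong Law of Large Numbers for best k-nets). *Let $S(P)$ be bounded, let $v=\inf_H\sup_{x\in S(P)}d(x,H)$, where H ranges over the k-sets, and let $H_n$ be empirical best k-nets.*

a) *If B has property (U) and the best k-net of P is unique, then $H_n$ converges to it in norm a.s.*

b) *If B has the Kadec–Klee property, $S(P)$ is compact, and fewer than k closed balls of radius v cannot cover $S(P)$, then the distance from $H_n$ to the family of best k-nets tends to zero a.s.*

*Proof.* For $\Phi(t)=(t-v)^+$, the k-means of P are its best k-nets, and $W(H_n,P_n)=0$ a.s. Apply Theorems 8 and 13. ∎

Finally, we show that Theorem 10 a) cannot be replaced by a statement about Φ alone.

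**Example.** *There are a separable uniformly convex space and two continuous losses with the same flats, of which exactly one obeys the SLLN.*

In $\ell_2$ put $y_j=(e_{l(j)}+e_{j+1})/\sqrt2$, where $l(j)\le j$ takes every positive integer value infinitely often. Then $|\langle y_j,y_l\rangle|\le\frac12$ for $j\ne l$. For $j\ge1$ let

$$b_j=(j+1)!,\quad\lambda_j=1/b_j,\quad\theta_j=j/b_j^2,\quad a_j=(b_j^2-\lambda_j)^{1/2},\quad L_j=b_j-a_j\le\lambda_j/b_j,$$

$$N_j(x)=(1+\theta_j)\langle x,y_j\rangle^2+\lambda_j\big(|x|^2-\langle x,y_j\rangle^2\big).$$

Put $N_0(x)=|x|^2$, $\lambda_0=1$, $\theta_0=0$, and $\|x\|^2=\max_{l\ge0}N_l(x)$. The maximum is attained, because $N_l\le(1+\theta_l)N_0$ and $\theta_l\to0$.

If $z,z'$ lie in the unit ball and the maximum for their midpoint is attained at l, then

$$1-\|(z+z')/2\|^2\ge\max\big(\lambda_l|z-z'|^2/4,\ |z-z'|^2/4-\theta_l\big).$$

So the norm is uniformly convex. If u is escaping and $|u_n|\to c$, then $N_l(x-u_n)\to N_l(x)+\lambda_lc^2$ for each l. Using $N_l\le(1+\theta_l)N_0$ for large l, we obtain

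$$\tau_u(x)^2=\sup_{l\ge0}\big(N_l(x)+\lambda_lc^2\big).\tag{6}$$

Let Φ be bounded and continuous, constant on each $[a_j,b_j]$ and strictly increasing elsewhere, with

$$\Phi(a_j)-\Phi(a_j-L_j)\ge4^jT_j,\qquad T_j:=\Phi(\infty)-\Phi(b_j)>0.$$

Such a Φ exists because the intervals $[a_j-L_j,b_j]$ are disjoint.

*Some continuous loss with these flats does not obey the SLLN.* Take $u_n=e_n$ and $x_j=a_jy_j/\sqrt{1+\theta_j}$ for $j\ge4$. Then $N_j(x_j)=a_j^2$, while $N_l(x_j)+\lambda_l\le|x_j|^2+1\le a_j^2$ for $l\ne j$. Hence $\|x_j\|=a_j$ and, by (6), $\tau_u(\pm x_j)=b_j$. A common point h of the balls $D(\pm x_j,b_j)$ satisfies $|\langle h,y_j\rangle|\le L_j\to0$, so $h=0$. By (1), condition b) of Theorem 10 fails.

*The loss Φ obeys the SLLN.* Suppose not, and take P, i and u violating c) of Theorem 7. Passing to a subsequence, assume that $|u_n|\to c>0$. Let Q be the image under $x\mapsto x-h_i$ of the restriction of P to $\Sigma_i$. It is concentrated on $E_u$, and its support is unbounded by the proof of Theorem 8. Also, $h=0$ minimizes $\int\Phi(\|y-h\|)\,dQ(y)$, since otherwise some $H[i,h_i+h]$ would be better than H.

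If $\|y\|^2=N_l(y)$, then (6) gives

$$\tau_u(y)^2-\|y\|^2\ge\max\big(\lambda_lc^2,\ c^2-\theta_l\|y\|^2\big).\tag{7}$$

Note that $\lambda_j/\lambda_{j-1}\to0$ and $\theta_{j+1}b_j^2\to0$. For large j and $y\in E_u$, this has two consequences.

First, if $\|y\|\in[a_j,b_j]$, the left side of (7) is at most $\lambda_j$, which forces $l=j$. From $N_j(y)\ge|y|^2$ we get $|y|^2-\langle y,y_j\rangle^2\le2\theta_j\langle y,y_j\rangle^2$. So $y/\|y\|$ is within distance $1/2$ of $y_j$ or of $-y_j$.

Second, if $\|y\|\le b_{j-1}$, the right side of (7) is at least $\lambda_{j-1}c^2$. So

$$\|y\|^*-\|y\|\ge\frac{\lambda_{j-1}c^2}{2b_{j-1}}\ge4L_j\|y_j\|.$$

Let $m_j=Q\{a_j\le\|y\|\le b_j\}$ and $M_j=\sum_{l\ge j}m_l$. Since $0<M_j\to0$ and $\prod(1-2^{-j})>0$, there are arbitrarily large j with $m_j>2^{-j}M_j$. Fix such a j. Put $h=\pm4L_jy_j$, choosing a sign which, in the first consequence, accounts for at least half of $m_j$. On that part,

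$$\|y-h\|\le\|y\|-4L_j+2L_j\le a_j-L_j.$$

When 0 is replaced by h, the loss does not increase at points of the earlier flats, by the second consequence. At every other point it increases by at most $T_j$. Therefore

$$\int\big(\Phi(\|y-h\|)-\Phi(\|y\|)\big)\,dQ\le M_jT_j-\tfrac12m_j4^jT_j<0,$$

which is a contradiction. ∎

## References

1. Asplund, E.: Fréchet differentiability of convex functions. Acta Math. **121**, 31–47 (1968)
2. Cuesta, J.A., Matrán, C.: The strong law of large numbers for k-means and best possible nets of Banach valued random variables. Probab. Theory Relat. Fields **78**, 523–534 (1988)
3. Dvoretzky, A.: Some results on convex bodies and Banach spaces. Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960), 123–160 (1961)
4. Hanner, O.: On the uniform convexity of $L^p$ and $l^p$. Ark. Mat. **3**, 239–244 (1956)
5. Hoffmann-Jørgensen, J.: Sums of independent Banach space valued random variables. Studia Math. **52**, 159–186 (1974)
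6. Huff, R.: Banach spaces which are nearly uniformly convex. Rocky Mountain J. Math. **10**, 743–749 (1980)
7. Jaffe, A.Q.: Asymptotic theory of geometric and adaptive k-means clustering. arXiv:2202.13423
8. Jaffe, A.Q.: Fréchet means in infinite dimensions. arXiv:2410.17214
9. Krivine, J.L., Maurey, B.: Espaces de Banach stables. Israel J. Math. **39**, 273–295 (1981)
10. Ledoux, M., Talagrand, M.: Probability in Banach spaces. Berlin Heidelberg New York: Springer 1991
11. Lember, J.: On minimizing sequences for k-centres. J. Approx. Theory **120**, 20–35 (2003)
12. Pärna, K.: On the existence and weak convergence of k-centres in Banach spaces. Tartu Ülikooli Toimetised **893**, 17–28 (1990)
13. Pollard, D.: Strong consistency of k-means clustering. Ann. Statist. **9**, 135–140 (1981)
14. Skorohod, A.V.: Limit theorems for stochastic processes. Theory Probab. Appl. **1**, 261–290 (1956)
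15. Sverdrup-Thygeson, H.: Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces. Ann. Statist. **9**, 141–145 (1981)
16. Thorpe, M., Theil, F., Johansen, A.M., Cade, N.: Convergence of the k-means minimization problem using Γ-convergence. SIAM J. Appl. Math. **75**, 2444–2474 (2015)
17. Varadarajan, V.S.: On the convergence of sample probability distributions. Sankhyā **19**, 23–26 (1958)
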